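\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumerate,hyperref}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\dd}{\mathrm d}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Sym}[1]{\mathfrak S_{#1}}
\newcommand{\Alt}[1]{\mathfrak A_{#1}}
\newcommand{\Pois}[1]{\mathsf{Pois}(#1)}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\bfseries Exceptional times in the Chinese restaurant process\\ and an almost sure \L uczak--Pyber theorem}
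\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-45pt}

\subsection*{Abstract}
We study the times at which all block sizes of the Chinese restaurant process with parameter $\theta$ belong to a given set. If the set has density $\rho\in(0,1)$ and is evenly spread over short intervals, as periodic sets and the squarefree numbers are, then there are infinitely many such times if and only if $\theta\log(1/\rho)\le1$. When the inequality is strict, their scaling limit is a random set of Hausdorff dimension $1-\theta\log(1/\rho)$, which supports a multiplicative chaos built from the Poisson limit of the small blocks. For $\theta<1/\log2$, we then prove an almost sure version of the \L uczak--Pyber theorem. In particular, for $\theta=1$ the growing permutation lies in a transitive group other than the alternating and symmetric groups at infinitely many even times, but at only finitely many odd times.

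\section{Introduction}

The Chinese restaurant process (CRP) of Dubins and Pitman places the Ewens random permutations of all degrees on one probability space; see Chapter 3 of \cite{P06}. Given $\theta>0$ and a permutation $\sigma_n$ of $[n]=\{1,\ldots,n\}$, the element $n+1$ becomes a fixed point with probability $\frac{\theta}{\theta+n}$, and is otherwise inserted into a cycle of $\sigma_n$ after a uniformly chosen element. The cycles of $\sigma_n$ are the blocks of a random partition $\Pc_n$. For $\theta=1$, each $\sigma_n$ is uniform on the symmetric group $\Sym n$.

The law of a single $\sigma_n$ is known in great detail \cite{ABT03}, but much less is known about the trajectory $(\sigma_n,n\in\N)$. Gnedin and Stark \cite{GS23} asked how often $\sigma_n$ is a derangement, and raised such questions for other functionals of the cycle structure. They treated the small block counts by means of queueing theory. Galganov and Ilienko \cite{GI25} described the full composition of the blocks of bounded size. Its scaling limit is a projective limit of Poisson measures on cones.

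Many classical properties of a permutation involve all of its cycles at once. Examples are having odd order, having a square root, and lying in a transitive group other than $\Sym n$ and the alternating group $\Alt n$. For $\theta=1$, each of these has probability tending to zero. For the last one this is the theorem of \L uczak and Pyber \cite{LP93}, made quantitative in \cite{DFG08,EFK16}; see \cite{B26} for general $\theta$. However, none of these probabilities is summable in $n$. The static results therefore leave open whether the CRP eventually loses such a property for good, or regains it at infinitely many exceptional times.

In this paper, we answer this question, and the answer differs from what expectations suggest. For instance, $\sigma_n$ has odd order with probability of order $n^{-\theta/2}$, so the expected number of such $n$ is infinite for all $\theta\le2$. We show that their actual number is infinite exactly for $\theta\le1/\log2$. The reason is that a block of size $k$ changes about $k$ times between steps $n$ and $2n$. The blocks thus impose conditions on a whole hierarchy of time scales, and the exceptional times resemble a random Cantor set. Below the threshold, we identify the scaling limit of this set as a functional of the entire projective limit from \cite{GI25}. For $\theta<1/\log2$, we also determine which systems of imprimitivity $\sigma_n$ can preserve for large $n$.

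The closest earlier result that we know of is due to Darling and Erd\H os \cite{DE68}. For an occupancy scheme with fixed probabilities, they characterized when all boxes contain an even number of balls infinitely often; see also \cite{FP74,MZ16}. Divisibility of all block sizes by a fixed integer is in this way a recurrence problem for a random walk on an abelian group, and this special case of Theorem \ref{th:1}(i) is within reach of those methods. A general set of block sizes has no such structure. We use instead the second moment approach to exceptional times, as in \cite{BHPS03}, along suitable ladder epochs of a random walk defined by the block frequencies. The limiting measure is obtained by Kahane's martingale method \cite{K87}; related products of independent processes appear in \cite{MNR02}. The group-theoretic reductions in Section \ref{sec5} are those of the static theory \cite{LP93,EFK16}. The role of $1/\log2$ for subset sums, which enters Lemma \ref{lem:dio}(ii), is also known \cite{A98,B26}.

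\section{Preliminaries and main results}\label{sec2}

Let $K_n$ be the number of blocks of $\Pc_n$, and recall that $K_n\sim\theta\log n$ a.s. For $A\subset\N$, let $K_n(A)$ be the number of blocks with size in $A$, and put
\[
\Ec_A=\{n\in\N:K_n(A)=K_n\}.
\]
We call $A$ \emph{evenly spread with density} $\rho\in(0,1)$ if there are $C,\kappa_0>0$ such that, for all integers $x\ge1$ and $1\le h\le\sqrt x$,
\begin{equation}\label{eq:spread}
\sum_{x\le k<x+\sqrt x}|e_h(k)|\le C\sqrt x\,h^{-\kappa_0},\qquad\text{where }\ e_h(k)=\frac{|A\cap(k,k+h]|}{h}-\rho.
\end{equation}
The complement of such a set is evenly spread with density $1-\rho$. Every periodic set other than $\varnothing$ and $\N$ satisfies \eqref{eq:spread}, and so does $\{\lfloor k/\rho\rfloor:k\in\N\}$, since $e_h=O(1/h)$ in both cases. The squarefree numbers are treated in Section \ref{sec:roots}. Write
\[
H(a\,|\,\rho)=a\log\frac a\rho+(1-a)\log\frac{1-a}{1-\rho},\qquad a\in[0,1].
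\]

\begin{theorem}\label{th:1}
Let $\theta>0$, and let $A$ be evenly spread with density $\rho$. Then, almost surely,
\begin{enumerate}[(i)]
\item $\Ec_A$ is infinite if $\theta\log(1/\rho)\le1$, and finite otherwise;
\item the set of limit points of $K_n(A)/K_n$ is the interval $\{a\in[0,1]:\theta H(a\,|\,\rho)\le1\}$.
\end{enumerate}
\end{theorem}

For uniform permutations, the critical density is thus $1/e$. By (ii), the proportion of cycles of even length does not converge a.s.\ for any $\theta$.

To describe the scaling limit of $\Ec_A$, let $Q_x$ be the law of the sequence of arrival times of a Poisson process of rate $x$. Let $\Xi^{(\infty)}$ be the Poisson measure on the cone of increasing positive sequences with the $\sigma$-finite intensity $\theta\int_0^\infty Q_x\frac{\dd x}x$. The first $k+1$ coordinates $t_1<\ldots<t_{k+1}$ of its atoms form a Poisson measure with intensity density
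\[
\theta\int_0^\infty x^{k+1}e^{-xt_{k+1}}\frac{\dd x}x=\frac{\theta\,k!}{t_{k+1}^{k+1}}.
\]
This is the limit $\Xi^{(k)}$ in Theorem 2.1 of \cite{GI25}, so $\Xi^{(\infty)}$ realizes the projective limit considered there. Each atom determines its rate $x=\lim k/t_k$. Denote by $\Xc$ the set of rates and by $N_x(t)$ the counting process of the atom with rate $x$. Put $A_0=A\cup\{0\}$, $f(0)=1$, and $f(k)=\rho^{-1}\1_A(k)$ for $k\ge1$. Taking closures in $(0,\infty)$, define
\[
F=\bigcap_{x\in\Xc}\overline{\{t>0:N_x(t)\in A_0\}},\qquad
M_n=\frac1n\sum_{m\in\Ec_A}\rho^{-K_m}\delta_{m/n}.
\]
Measures on $(0,\infty)$ carry the vague topology. Closed subsets carry the Fell topology, generated by the conditions of hitting an open set and of missing a compact set.

\begin{theorem}\label{th:2}
Let $A$ be evenly spread with density $\rho$, and assume $D=1-\theta\log(1/\rho)>0$.
\begin{enumerate}[(i)]
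\item Almost surely, the vague limit
\[
M(\dd t)=\lim_{R\to\infty}\prod_{x\in\Xc,\,x\le R}f(N_x(t))\,\dd t
\]
exists, has no atoms, and has support $F$. The set $F$ accumulates at $0$ and at $\infty$, and $F\cap I$ has Hausdorff dimension $D$ for every open interval $I$ that meets $F$.
\item The pairs $(M_n,n^{-1}\Ec_A)$ converge in distribution to $(M,F)$.
\item $\log|\Ec_A\cap[n]|/\log n\to D$ in probability.
\end{enumerate}
\end{theorem}

For example, if $\theta=1$, the number of permutations of odd order among $\sigma_1,\ldots,\sigma_n$ is typically $n^{1-\log2+o(1)}$, although its mean has order $\sqrt n$.

Recall that a transitive subgroup of $\Sym n$ is either primitive or preserves a partition of $[n]$ into $m\ge2$ cells of a common size $s\ge2$.

\begin{theorem}\label{th:3}
Let $0<\theta<1/\log2$. Then the following statements hold almost surely.
\begin{enumerate}[(i)]
\item For all large $n$, no primitive group other than $\Alt n$ and $\Sym n$ contains $\sigma_n$.
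\item For all large $n$, if $\sigma_n$ preserves a partition into $m\ge2$ cells of size $s\ge2$, then $\min(m,s)\le e^{1/\theta}$.
\item For each integer $2\le q\le e^{1/\theta}$, there are infinitely many $n$ such that $\sigma_n$ preserves both a partition into $q$ equal cells and a partition into cells of size $q$.
\end{enumerate}
\end{theorem}

Since $2<e<3$, we obtain the following.

\begin{corollary}
Let $\theta=1$. Almost surely, $\sigma_n$ lies in a transitive group other than $\Alt n$ and $\Sym n$ for infinitely many even $n$, and for only finitely many odd $n$.
\end{corollary}

For comparison, along the odd multiples of $3$ this event has probability of order $n^{-0.270\ldots}(\log n)^{-3/2}$ by Theorem 1.1 in \cite{EFK16}, which is far from summable.

\begin{remark}
For $\theta>1/\log2$ and even $n$, the permutation $\sigma_n$ has an invariant set of size $n/2$ with probability bounded away from zero \cite{B26}. Hence Theorem \ref{th:3}(ii) fails in that range. We do not treat the endpoint $\theta=1/\log2$ in Theorem \ref{th:3}, or the case $D=0$ in Theorem \ref{th:2}.
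\end{remark}

All the proofs use one construction, the limiting form of the Bernoulli sieve \cite{GIR08}. Let $\Yc$ be a Poisson process on $(0,\infty)$ with intensity $\theta\,\dd y/y$, and call its gaps \emph{boxes}. The \emph{balls} are the points (position, arrival time) of an independent unit-rate Poisson process on $(0,\infty)^2$. The boxes cut $(0,1)$ into intervals whose lengths, from right to left, are
\begin{equation}\label{eq:gem}
P_j=W_1\cdots W_{j-1}(1-W_j),\qquad j\in\N,
\end{equation}
where the $W_j$ are independent with density $\theta w^{\theta-1}$ on $(0,1)$. Number the balls with position in $(0,n)$ in order of arrival, and group them by boxes. By the paintbox representation \cite{P06} and scale invariance, this gives a copy of $(\Pc_m,m\in\N)$ for each $n$. We call it the \emph{$n$th copy}.

The scale-invariant spacing lemma \cite[Section 20]{A98} states that the lengths of the boxes again form a Poisson process with intensity $\theta\,\dd x/x$. We may thus take $\Xc$ to be the set of these lengths, and $N_x(t)$ to be the number of balls in the box of length $x$ at time $t$. The expected number of boxes in $(1,\infty)$ of length at most $R$ does not exceed $\int_1^\infty\theta^2Ry^{-2}\dd y$. Consequently, almost surely,
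\begin{equation}\label{eq:finite}
\text{for each $R$, only finitely many boxes of length at most $R$ meet $(1,\infty)$.}
\end{equation}
In particular, the sets $\{P_j\}$ and $\Xc\cap(0,1]$ differ in finitely many points.

\section{Proof of Theorem \ref{th:1}}\label{sec3}

We need three lemmas. In this section, $c$ and $C$ denote positive non-random constants that may change from line to line. Let $N$ be a unit-rate Poisson process. We repeatedly use that $\Pois u$ is unimodal with largest mass at most $u^{-1/2}$.

\begin{lemma}\label{lem:mix}
There is $\kappa\in(0,1]$ such that, for all $0\le u<v$ and all functions $|\varphi|\le1$,
\[
\bigl|\E\,\varphi(N(u))\bigl(\1_A(N(v))-\rho\bigr)\bigr|\le C(v-u)^{-\kappa}.
\]
\end{lemma}

\begin{proof}
We may assume $w=v-u\ge16$. Put $h=\lfloor w^{1/4}\rfloor$. The increment $N(v)-N(u)$ is independent of $N(u)$, and a shift by $i$ changes its law by at most $iw^{-1/2}$ in total variation. Averaging over $i\in[h]$, we can replace $\1_A(N(v))-\rho$ by $e_h(N(v))$ at a cost $O(w^{-1/4})$.

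Cover the integers in $[v/2,2v]$ by consecutive windows of the form $[x,x+\sqrt x)$, starting at $\lceil v/2\rceil$. By unimodality, with at most three exceptions, the largest mass of $\Pois v$ on a window is at most its average mass on the adjacent window closer to the mode. These largest masses therefore sum to $O(v^{-1/2})$. By \eqref{eq:spread} and Chebyshev's inequality, $\E|e_h(N(v))|\le Ch^{-\kappa_0}+C/v$. The claim follows with $\kappa=\min(\kappa_0,1)/4$.
\end{proof}

Let $p(u)=\Pb\{N(u)\in A_0\}$. By Lemma \ref{lem:mix} and since $0\in A_0$,
\begin{equation}\label{eq:p}
|p(u)-\rho|\le Cu^{-\kappa},\qquad p(u)\ge e^{-u},\qquad\text{and hence}\quad p(u)\ge c.
\end{equation}
For a locally finite set $X\subset(0,\infty)$ and $0\le h\le t$, define
\[
\nu_X(h,t)=\bigl|X\cap(1/t,1/h]\bigr|,\qquad V_X(t)=\sum_{x\in X}\min\Bigl(xt,\frac1{xt}\Bigr)^\kappa.
\]
Adding a point to $X$ changes each of these by at most $1$, and $V_X(at)\le\max(a,1/a)V_X(t)$. The variables $V_{\Xc}(e^l)$, $l\in\mathbb Z$, are identically distributed and integrable. By the law of large numbers and the Borel--Cantelli lemma, a.s.\ as $t\to\infty$,
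\begin{equation}\label{eq:lln}
\nu_{\Xc}(1,t)\sim\nu_{\Xc}(1/t,1)\sim\theta\log t,\qquad V_{\Xc}(t)+V_{\Xc}(1/t)=o(\log t).
\end{equation}
Suppose that a function $g$ is bounded away from $0$ and $\infty$, with $g(u)=1+O(u)$ for $u\le1$ and $g(u)=\gamma+O(u^{-\kappa})$ for $u>1$. Taking logarithms, we get for bounded $X$
\begin{equation}\label{eq:prod}
\prod_{x\in X}g(xt)=\gamma^{\nu_X(0,t)}e^{O(V_X(t))}.
\end{equation}

Now fix integers $1\le b\le B$. Let $N_x$, $x\in X$, be independent Poisson processes with rates $x$, and suppose that $X$ is split into \emph{groups} of $B$ consecutive elements. A group $G$ is \emph{good} at time $t$ if $N_x(t)\in A_0$ for at least $b$ of its elements. Denote the indicator of this event by $\xi_G(t)$, and put
\[
p_G(t)=\E\xi_G(t),\quad r_G(s,t)=\frac{\E\xi_G(s)\xi_G(t)}{p_G(s)p_G(t)},\quad
\rho_*=\Pb\{\mathsf{Bin}(B,\rho)\ge b\},\quad\lambda=\frac1B\log\frac1{\rho_*}.
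\]
The main case is $b=B=1$, where $\lambda=\log(1/\rho)$. Larger groups are needed only for Theorem \ref{th:1}(ii).

\begin{lemma}\label{lem:two}
There is a constant $C_0$, depending only on $A$, $b$ and $B$, such that for $T\le s<t\le2T$ and $h=t-s$,
\[
\prod_G\max\bigl(1,r_G(s,t)\bigr)\le C_0\exp\bigl\{\lambda\nu_X(h,T)+C_0V_X(T)+C_0V_X(h)\bigr\}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:p}, we have $p_G\ge c$, and so $r_G(s,t)\le1/p_G(s)\le C$. We use this bound for the at most two groups that are not contained in one of $(0,1/T]$, $(1/T,1/h]$, $(1/h,\infty)$.

A group is good if all its counts vanish. Hence, for $G\subset(0,1/T]$,
\[
r_G(s,t)\le\exp\Bigl\{s\sum_{x\in G}x\Bigr\}\le\exp\Bigl\{2\sum_{x\in G}(xT)^\kappa\Bigr\}.
\]
For $G\subset(1/T,1/h]$, \eqref{eq:p} gives $|p_G(s)-\rho_*|\le C\sum_{x\in G}(xT)^{-\kappa}$, and thus
\[
r_G(s,t)\le\exp\Bigl\{\lambda B+C\sum_{x\in G}(xT)^{-\kappa}\Bigr\}.
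\]
Finally, let $G\subset(1/h,\infty)$. Since $s\ge h$, Lemma \ref{lem:mix} shows that the pair $\1_{A_0}(N_x(s))$, $\1_{A_0}(N_x(t))$ is within $C(xh)^{-\kappa}$, in total variation, of two independent Bernoulli variables with mean $\rho$. Therefore $r_G(s,t)\le1+C\sum_{x\in G}(xh)^{-\kappa}$. Multiplying these bounds proves the lemma.
\end{proof}

The next lemma finds time scales on which the second moment method succeeds. It is here that the critical case requires care.

\begin{lemma}\label{lem:ladder}
Let $X=\{P_j\}$ and
\[
I(T)=\frac1T\int_0^T\exp\bigl\{\lambda\nu_X(h,T)+C_0V_X(T)+C_0V_X(h)\bigr\}\,\dd h.
\]
If $\theta\lambda\le1$, then $\liminf_{T\to\infty}I(T)<\infty$ a.s.
\end{lemma}

\begin{proof}
Changing finitely many points alters $I$ by a bounded factor, so we may take $X=\Xc\cap(0,1]$. Put $\Delta_i=|X\cap(e^{-i},e^{1-i}]|$. These variables vanish for $i\le0$ and are independent $\Pois\theta$ for $i\ge1$. For $l\ge0$, let
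\[
S_l=l-\lambda(\Delta_1+\ldots+\Delta_l),\qquad V_l=\sum_{i\in\mathbb Z}e^{-\kappa|i|}\Delta_{l+i}.
\]
We have $V_X(h)\le CV_l$ for $h\in[e^l,e^{l+1}]$, and $V_X(h)\le V_X(1)$ for $h\le1$. Also, $e^{l-L}e^{\lambda\nu_X(e^l,e^L)}=e^{S_l-S_L}$. Splitting the integral at the points $e^l$, we obtain for a suitable constant $C_1$
\[
I(e^L)\le Ce^{C_1V_L}J_L\le CJ_L^2,\qquad\text{where }\ J_L=\sum_{l=0}^Le^{S_l-S_L+C_1V_l}.
\]

The random walk $S$ is non-degenerate, has mean step $1-\theta\lambda\ge0$, and has steps at most $1$. Hence, for $a\in\N$, the time $\tau=\min\{l:S_l\ge a\}$ is a.s.\ finite, $\tau\ge a$, and $S_\tau\le a+1$. By Fatou's lemma, it suffices to bound $\E J_\tau$ uniformly in $a$.

Put $\eps=\kappa/2$. By Jensen's inequality, $\alpha=\E e^{\eps S_1}>1$. Summing the expected increments of $e^{\eps S_l}$ gives, for every $k$,
\[
(\alpha-1)\,\E\sum_{l<\tau\wedge k}e^{\eps S_l}=\E e^{\eps S_{\tau\wedge k}}-1\le e^{\eps(a+1)}.
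\]
Thus $U=\E\sum_{l=0}^\tau e^{\eps(S_l-a)}$ is bounded uniformly in $a$.

For $l\le\tau$, we have $S_l\le S_\tau$, whence $e^{S_l-S_\tau}\le e^{\eps(S_l-a)}$. By convexity, $e^{C_1V_l}\le\sum_ie^{-\kappa|i|}e^{C_2\Delta_{l+i}}$ with $C_2=C_1\sum_ie^{-\kappa|i|}$. Therefore,
\[
\E J_\tau\le\sum_{i\in\mathbb Z}e^{-\kappa|i|}U_i,\qquad U_i=\E\sum_{l=0}^\tau e^{\eps(S_l-a)}e^{C_2\Delta_{l+i}}.
\]
If $i\ge1$, then $\Delta_{l+i}$ is independent of $(S_l,\1\{l\le\tau\})$, and $U_i\le CU$. If $i\le0$, the terms with $l+i\le0$ contribute at most $U$. For the other terms, put $l'=l+i-1$. Then $0\le l'\le\tau$ and $S_l\le S_{l'}+|i|+1$, so they contribute at most $e^{\eps(|i|+1)}U_1$. In all cases $U_i\le Ce^{\eps|i|}U$. Since $\eps<\kappa$, this gives $\E J_\tau\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
We use the first copy, condition on $\Yc$, and put $X=\{P_j\}$.

Let $a\in(\rho,1]$ satisfy $\theta H(a\,|\,\rho)>1$. The infimum of $\gamma=e^{-za}(1-\rho+\rho e^z)$ over $z>0$ is $e^{-H(a|\rho)}$, so we can fix $z>0$ with $\theta\log\gamma<-1$. By Lemma \ref{lem:mix}, formula \eqref{eq:prod} applies to
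\[
g(u)=\E\exp\bigl\{z\1_A(N(u))-za\1\{N(u)>0\}\bigr\}.
\]
By Markov's inequality and \eqref{eq:lln}, the probability that at time $t$ a proportion at least $a$ of the blocks have size in $A$ is at most $\prod_jg(P_jt)=t^{\theta\log\gamma+o(1)}$. This is integrable at infinity. The holding times between arrivals have mean $1$ and are independent of the partitions. Hence $\sum_n\Pb\{K_n(A)\ge aK_n\mid\Yc\}<\infty$, and
\begin{equation}\label{eq:upper}
K_n(A)<aK_n\quad\text{for all large $n$, a.s.}
\end{equation}
With $a=1$, this proves the finiteness assertion in (i).

Next, split $X$ into groups, starting from its largest element. We claim that
\begin{equation}\label{eq:rec}
\text{if $\theta\lambda\le1$, then a.s.\ there are infinitely many steps at which all groups are good.}
\end{equation}
Since $\prod_Gp_G(t)\ge e^{-t}>0$, the variable
\[
Z_T=\int_T^{2T}\prod_G\frac{\xi_G(t)}{p_G(t)}\,\dd t
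\]
is well defined and has conditional mean $T$. By Lemma \ref{lem:two}, its conditional second moment is at most $CT^2I(T)$. So $\Pb\{Z_T>0\mid\Yc\}\ge c/I(T)$ by the Cauchy--Schwarz inequality. Lemma \ref{lem:ladder} now shows that the event in \eqref{eq:rec} has positive conditional probability for a.e.\ $\Yc$. Given $\Yc$, the boxes chosen by successive balls are i.i.d., and the event is invariant under finite permutations of these choices. The Hewitt--Savage law yields \eqref{eq:rec}. Taking $b=B=1$ completes the proof of (i).

To prove (ii), denote the interval in the statement by $[a_-,a_+]$. By \eqref{eq:upper}, $\limsup K_n(A)/K_n\le a_+$. Let $a\in(\rho,a_+)$ and $b=\lceil aB\rceil$. By Cram\'er's theorem, $\lambda\to H(a\,|\,\rho)<1/\theta$ as $B\to\infty$, so \eqref{eq:rec} applies for some $B$.

For $\eps>0$, the frequencies below $T^{-1-\eps}$ have sum at most $T^{-1-\eps}V_X(T^{1+\eps})$. By the Borel--Cantelli lemma, the corresponding boxes are all empty at time $T$ for all large dyadic $T$. The $n$th ball arrives at time $(1+o(1))n$. Hence, by \eqref{eq:lln}, at most $(\theta+o(1))B^{-1}\log n$ groups contain an occupied box at step $n$. If all groups are good at that step, then
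\[
K_n-K_n(A)\le(B-b)(\theta+o(1))B^{-1}\log n\le(1-a+o(1))K_n.
\]
Thus $\limsup K_n(A)/K_n=a_+$. Applying this to $\N\setminus A$ gives $\liminf K_n(A)/K_n=a_-$. Consecutive ratios differ by $O(1/K_n)\to0$, so every intermediate value is a limit point.
\end{proof}

\section{Proof of Theorem \ref{th:2}}\label{sec4}

Here $b=B=1$, so $\theta\lambda=1-D$. We write $\xi_x$ and $r_x$ for $\xi_{\{x\}}$ and $r_{\{x\}}$. By Lemma \ref{lem:two} and \eqref{eq:lln}, a.s.\ for all $T,\eps>0$,
\begin{equation}\label{eq:kernel}
\prod_{x\in\Xc}\max(1,r_x(s,t))\le C(\Yc,T,\eps)\,|t-s|^{D-1-\eps},\qquad s,t\in[T,2T].
\end{equation}

\subsection{The limiting measure}

For a bounded set $S\subset\Xc$ determined by $\Yc$, put
\[
Z_S(\dd t)=\prod_{x\in S}\frac{\xi_x(t)}{p(xt)}\,\dd t,\qquad
\Gamma_S(t)=\prod_{x\in S}p(xt)\rho^{-\1\{N_x(t)>0\}}.
\]
Then $\prod_{x\in S}f(N_x(t))\,\dd t=\Gamma_S(t)Z_S(\dd t)$.

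Condition on $\Yc$, and let $\varphi$ be continuous with support in $(T,2T)$. The integrals $Z_{\Xc\cap(0,R]}(\varphi)$ form a martingale in $R$, which is bounded in $L^2$ by \eqref{eq:kernel}. Using countably many $\varphi$, we see that these measures a.s.\ have a vague limit $Z$. By \eqref{eq:kernel}, lower semicontinuity of the energy, and Fatou's lemma,
\begin{equation}\label{eq:energy}
\iint_{(T,2T)^2}|t-s|^{-\beta}Z(\dd s)Z(\dd t)<\infty\quad\text{a.s.\ for }0<\beta<D.
\end{equation}
In particular, $Z$ has no atoms. The masses of compact intervals $J$ therefore converge as well, a.s.\ and conditionally in $L^2$, and $Z(J)$ has conditional mean equal to the length of $J$. If bounded sets $S_n$ increase to $\Xc$, then by L\'evy's convergence theorem
\begin{equation}\label{eq:levy}
Z_{S_n}(\varphi)=\E\bigl[Z(\varphi)\mid\Yc,\,N_x,\,x\in S_n\bigr]\to Z(\varphi)\quad\text{a.s.}
\end{equation}

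Almost surely, only finitely many $x\le1$ have $N_x(2T)>0$, and only finitely many $x>1$ have $N_x(T)=0$. By \eqref{eq:p}, the product $\Gamma=\Gamma_{\Xc}$ thus converges absolutely and locally uniformly. It is locally bounded away from $0$ and $\infty$, and has locally finitely many discontinuities. Hence the limit $M$ exists and equals $\Gamma Z$. It has no atoms and has the same support as $Z$.

\subsection{The support and its dimension}

Let $F_R=\{t>0:\xi_x(t)=1\text{ for all }x\le R\}$. The processes $N_x$ with $x\le R$ have finite total rate $a_R$, with $\E a_R=\theta R$, and no two of them jump together. It follows that the closure of $F_R$ is the intersection of the closures of the sets $\{\xi_x=1\}$, $x\le R$. Thus $F=\bigcap_R\overline{F_R}$, and this set contains the support of $Z$.

For the reverse inclusion, it suffices to show that, for rational $T<T_1<T_2<2T$,
\begin{equation}\label{eq:supp}
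\Pb\bigl\{F\cap(T,T_1)\ne\varnothing,\ Z([T,T_2])=0\bigr\}=0.
\end{equation}
In this argument we do not condition on $\Yc$. Let $\mathcal F_R$ be generated by the atoms of $\Xi^{(\infty)}$ with rate at most $R$. Let $Z^R$ be constructed like $Z$, but from $X=\Xc\cap(R,\infty)$. It is independent of $\mathcal F_R$, and $Z\ge Z^R$ on $F_R$.

Fix $\eps\in(0,1)$, and let $R\ge1/T$. For an interval $J\subset[T,2T]$ of length $\eps/R$, Lemma \ref{lem:two} and the inequality $V_X(T)\le V_X(1/R)$ give $\E[Z^R(J)^2\mid\Xc]\le C(\eps/R)^2I_R$, where
\[
I_R=\int_0^1\exp\bigl\{\lambda\nu_X(\eps v/R,1/R)+C_0V_X(1/R)+C_0V_X(\eps v/R)\bigr\}\,\dd v.
\]
This integral is a.s.\ finite by \eqref{eq:lln}, and its law does not depend on $R$ by scale invariance. Hence $\Pb\{Z^R(J)>0\}\ge c\,\E I_R^{-1}=c_\eps>0$, uniformly in $R$ and $J$.

Let $\tau=\inf(F_R\cap[T,\infty))$, and consider the event
\[
E_R=\{\tau<T_1,\ [\tau,\tau+\eps/R]\subset F_R\}\in\mathcal F_R.
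\]
If $F$ meets $(T,T_1)$, then $\tau<T_1$. Also, $\tau\in F_R$ whenever $\tau$ is finite, by right-continuity. The strong Markov property, applied given $\Xc$, shows that $\Pb(\{\tau<T_1\}\setminus E_R)\le\eps\,\E a_R/R=\theta\eps$. For large $R$, we have $\Pb\{Z([T,T_2])>0\mid\mathcal F_R\}\ge c_\eps$ on $E_R$. By L\'evy's zero-one law, $\Pb(E_R\cap\{Z([T,T_2])=0\})\to0$ as $R\to\infty$. So the probability in \eqref{eq:supp} is at most $\theta\eps$ for every $\eps$, and the support of $Z$ is $F$.

By \eqref{eq:energy} and the energy criterion, $F\cap I$ has dimension at least $D$ whenever the open interval $I$ meets $F$. For the upper bound, condition on $\Yc$ again, and split $[T,2T]$ into $\lceil TR\rceil$ equal closed intervals. By \eqref{eq:lln} and \eqref{eq:prod}, uniformly on $[T,2T]$ as $R\to\infty$,
\[
\Pb\{t\in F_R\mid\Yc\}=R^{D-1+o(1)},\qquad a_R\le RV_{\Xc}(1/R)\le R^{1+o(1)}.
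\]
If $F_R$ meets one of these intervals $J$, then either the right endpoint of $J$ is in $F_R$, or there is an exit from $F_R$ during $J$. The expected number of such exits is at most $a_R\int_J\Pb\{t\in F_R\mid\Yc\}\,\dd t$. Thus $F\cap(T,2T)$ is covered by intervals of length at most $1/R$ whose expected number is at most $R^{D+o(1)}$. By Fatou's lemma, its dimension is at most $D$.

Finally, the atoms of $\Xi^{(\infty)}$ with rates in $(2^i,2^{i+1}]$, $i\in\mathbb Z$, form an i.i.d.\ sequence of point measures after rescaling. The events $\{Z([2^i,2^{i+1}])>0\}$ therefore form a stationary ergodic sequence, and they have positive probability. So $F$ accumulates at $0$ and at $\infty$. This proves (i).

\subsection{Convergence}

We define $M_n$ and $n^{-1}\Ec_A$ from the $n$th copy and prove convergence in probability. This copy uses the set $S_n$ of boxes contained in $(0,n)$ and one truncated box of length $x_n^*$, where $x_n^*/n$ is distributed as $P_1$. Let $Z_n^*$ and $\Gamma_n^*$ be $Z_{S_n}$ and $\Gamma_{S_n}$ with the factors for the truncated box included. Let $0\le\varphi\le1$ be continuous with support in $(T,2T)$. Then
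\[
\E\bigl[(Z_n^*(\varphi)-Z_{S_n}(\varphi))^2\mid\Yc\bigr]
=\iint\varphi(s)\varphi(t)\bigl(r_{x_n^*}(s,t)-1\bigr)\prod_{x\in S_n}r_x(s,t)\,\dd s\,\dd t.
\]
The function $r_x(s,t)$ is bounded and, by Lemma \ref{lem:mix}, tends to $1$ as $x\to\infty$ for $s\ne t$. Since $x_n^*\to\infty$ in probability, \eqref{eq:kernel} and dominated convergence show that the right-hand side tends to $0$ in probability. By \eqref{eq:levy}, $Z_n^*\to Z$ in probability. Also, $\Gamma_n^*\to\Gamma$ locally uniformly in probability. Hence $\Gamma_n^*Z_n^*\to M$ in probability.

It remains to pass to discrete time. Let $m(t)$ be the number of balls of the $n$th copy at time $t$, and let $w_m=\rho^{-K_m}\1\{m\in\Ec_A\}$, with $w_0=1$. The measure $\Gamma_n^*Z_n^*$ is exactly $w_{m(t)}\dd t$. Since $m(t)/n\to t$ locally uniformly in probability,
\[
M_n'(\varphi):=\int\varphi\Bigl(\frac{m(t)}n\Bigr)w_{m(t)}\,\dd t=\frac1n\sum_m\varphi\Bigl(\frac mn\Bigr)w_m\zeta_m\to M(\varphi)
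\]
in probability. Here the rescaled holding times $\zeta_m$ are independent standard exponential variables, independent of the partitions. Given the partitions, $M_n'(\varphi)$ has mean $M_n(\varphi)$ and variance at most $n^{-1}\rho^{-K_{\lfloor2Tn\rfloor}}M_n(\varphi)$. The coefficient of $M_n(\varphi)$ in this bound is $n^{-D+o(1)}$ in probability. By Chebyshev's inequality, $(M_n'(\varphi)-M_n(\varphi))/(1+M_n(\varphi))\to0$ in probability. Therefore $M_n\to M$ in probability.

If an open set $I$ meets $F$, then $M(I)>0$. Hence the probability that $I$ meets $F$ but misses $n^{-1}\Ec_A$ tends to zero. If a compact set $J$ misses $F$, then a neighbourhood of $J$ misses some $F_R$. By \eqref{eq:finite}, $w_{m(t)}$ vanishes on that neighbourhood for all large $n$. Since $m(t)/n\to t$, the probability that $J$ misses $F$ but meets $n^{-1}\Ec_A$ tends to zero. This gives Fell convergence in probability and proves (ii).

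For (iii), note that $|\Ec_A\cap[n]|\ge n\rho^{K_n}M_n((0,1))$ and $M((0,1))>0$ a.s. This yields the lower bound. For the upper bound, use the first copy. As $\int_0^{2n}\Pb\{N(t)=m\}\,\dd t=\Pb\{N(2n)>m\}\ge c$ for $m\le n$, formulas \eqref{eq:lln} and \eqref{eq:prod} give
\[
\E\bigl[|\Ec_A\cap[n]|\mid\Yc\bigr]\le C\int_0^{2n}\prod_jp(P_jt)\,\dd t=n^{D+o(1)}.
\]
Markov's inequality completes the proof.\qed

\section{Almost sure theorems for permutations in the CRP}\label{sec5}

All the properties considered below depend only on the cycle lengths. We use the first copy, and let $\ell_j=\ell_j(n)$ be the number of balls, among the first $n$, in the interval of length $P_j$. The cycle lengths of $\sigma_n$ are the non-zero $\ell_j$, and given $\Yc$ they are multinomial. In this section, ``for large $n$'' means a.s.\ for all $n$ beyond a random threshold.

\subsection{Arithmetic of the cycle lengths}

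By \eqref{eq:gem} and the law of large numbers, a.s.
\begin{equation}\label{eq:Pj}
P_j=e^{-j/\theta+o(j)},\qquad\sum_{i>j}P_i=W_1\cdots W_j=e^{-j/\theta+o(j)}.
\end{equation}
A union bound, Bernstein's inequality and the Borel--Cantelli lemma then show that, for large $n$,
\begin{equation}\label{eq:conc}
\ell_j=0\ \text{ for }j>4\theta\log n,\qquad
|\ell_j-nP_j|\le\bigl(\sqrt{nP_j}+\log n\bigr)\log n\ \text{ for }j\le4\theta\log n.
\end{equation}

\begin{lemma}\label{lem:dio}
Each of the following holds a.s.\ with some random $c>0$.
\begin{enumerate}[(i)]
\item $|\log(aP_j/(bP_i))|\ge c\,(abij)^{-2}$ for all $a,b,i,j\in\N$ with $i\ne j$.
\item If $\theta<1/\log2$, then $\bigl|\sum_{j\in J}P_j-\frac dm\bigr|\ge c\,m^{-Q}$ for all $J\subset\N$ and all integers $1\le d<m$. Here $Q$ depends only on $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i<j$, the variable $\log(P_j/P_i)$ is the sum of $\log\frac{W_i}{1-W_i}$ and an independent term. It thus has a density bounded by $\theta$. So the inequality in (i) fails for some $a,b,i,j$ with probability at most $2\theta c\sum(abij)^{-2}$, which tends to $0$ with $c$.

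In (ii), passing to the complement of $J$ and to $m-d$ if necessary, we may assume $1\notin J$. The sum then belongs to $W_1\Sigma$, where the set $\Sigma$ of subsums of $(P_j/W_1,j\ge2)$ is independent of $W_1$. For each $k$, this set is covered by $2^{k-1}$ intervals of length $W_2\cdots W_k$. Fix $\beta\in(\theta\log2,1)$. By \eqref{eq:Pj}, for every $\eps\in(0,1)$ it is covered by at most $L\eps^{-\beta}$ intervals of length $\eps$, where $L<\infty$ and the intervals depend only on $(W_j,j\ge2)$.

Put $Q=4/(1-\beta)$, $z=d/m$, and $\eps=cm^{-Q}$ with $c\le1/4$. If $W_1\Sigma$ comes within $\eps$ of $z$, then $|W_1y-z|\le2\eps$ for the left endpoint $y$ of one of these intervals. The density of $\log W_1$ is bounded by $\theta$, so for each $y$ this has probability at most $\theta\log\frac{z+2\eps}{z-2\eps}\le8\theta\eps m$. Summing over $y$, $d$ and $m$, we bound the conditional probability that (ii) fails by $8\theta Lc^{1-\beta}\sum_mm^{-2}$. This also tends to $0$ with $c$.
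\end{proof}

\begin{lemma}\label{lem:mod}
Fix $\delta\in(0,1)$ and $0<\eta\le\delta/40$, and put $k=\lfloor(1-\delta)\theta\log n\rfloor$. For large $n$,
\begin{enumerate}[(i)]
\item $\Pb\{\ell_j\equiv c_j\bmod q,\ j\in[k]\mid\Yc\}\le2q^{-k}$ for all $2\le q\le n^\eta$ and all integers $c_1,\ldots,c_k$;
\item there is no relation $a\ell_j=b\ell_i$ with $j\le k$, $i\ne j$ and integers $1\le a,b\le n^\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:Pj}, for large $n$ we have $nP_j\ge n^{\delta/2}$ for all $j\le k+1$.

Let $u_1,\ldots,u_k$ be residues modulo $q$, not all zero, and put $u_j=0$ for $j>k$. The corresponding Fourier coefficient of $(\ell_1,\ldots,\ell_k)$ is $\psi^n$, where $\psi=\sum_jP_je^{2\pi\mathrm iu_j/q}$. Some $j\le k+1$ has $u_j\ne u_1$, so
\[
|\psi|^2\le1-2P_1P_j\bigl(1-\cos(2\pi/q)\bigr)\le1-16P_1P_j/q^2.
\]
Hence $|\psi|^n\le\exp\{-8P_1n^{\delta/2-2\eta}\}\le q^{-k}$ for large $n$. Fourier inversion gives (i).

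Suppose that a relation as in (ii) holds. By \eqref{eq:conc}, $\ell_j\ge n^{\delta/2}/2$, so both $\ell_i$ and $\ell_j$ exceed $n^{\delta/3}$. Using \eqref{eq:conc} again, we get $i,j\le4\theta\log n$, and both $\ell_i/(nP_i)$ and $\ell_j/(nP_j)$ equal $1+O(n^{-\delta/8})$. Thus $|\log(aP_j/(bP_i))|=O(n^{-\delta/8})$. As $4\eta<\delta/8$, this contradicts Lemma \ref{lem:dio}(i) for large $n$.
\end{proof}

\begin{lemma}\label{lem:gcd}
For every $\eta\in(0,1)$, there is $r\in\N$ such that the following holds for large $n$.
\begin{enumerate}[(i)]
\item At least two indices $j\le r$ satisfy $\gcd(\ell_j,\ell_i)<n^{\eta/2}$ for all $i\ne j$ with $\ell_i>0$.
\item Some power of $\sigma_n$ other than the identity moves only $O(n^{1/3}\log n)$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $\Yc$. The law of $(\ell_j)$ is that of independent $\Pois{nP_j}$ variables conditioned to have sum $n$, an event of probability at least $1/(e\sqrt n)$. By the Borel--Cantelli lemma, we may therefore discard any events that have probability $O(n^{-2})$ in the independent model. In that model, unimodality gives
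\begin{equation}\label{eq:div}
\bigl|\Pb\{d\text{ divides }\ell_j\}-1/d\bigr|\le(nP_j)^{-1/2},\qquad d\in\N.
\end{equation}

To prove (i), fix $r$ with $\eta(r-1)\ge12$. Call $i\ne j$ a \emph{partner} of $j$ if $i\le4\theta\log n$, $1\le\ell_i\le n$, and $\gcd(\ell_i,\ell_j)\ge n^{\eta/2}$. An integer in $[n]$ has $n^{o(1)}$ divisors. So, by \eqref{eq:div}, given all the other counts, an index $j\le r$ has a partner with probability at most $n^{-\eta/3}$ for large $n$.

Let $J\subset[r]$. Exposing the counts in decreasing order of the index, we see that all $j\in J$ have a partner $i>j$ with probability at most $n^{-\eta|J|/3}$. The increasing order gives the same bound for partners $i<j$. If $r-1$ of the indices $j\le r$ have partners, then at least $(r-1)/2$ of them have partners in the same direction. This has probability at most $2^{r+1}n^{-\eta(r-1)/6}=O(n^{-2})$. Together with \eqref{eq:conc}, this proves (i).

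To prove (ii), put
\[
J=\{j:n^{1/4}\le nP_j\le n^{1/3}\},\qquad J'=\{j:nP_j>n^{1/3}\},\qquad\Lambda=\prod_{j\in J'}\ell_j.
\]
By \eqref{eq:Pj}, $|J|\sim\frac\theta{12}\log n$ and $|J'|=O(\log n)$. By \eqref{eq:conc}, for large $n$ we have $1\le\ell_j\le n$ on $J\cup J'$, and $\sigma_n^\Lambda$ moves $O(n^{1/3}\log n)$ points. It remains to show that some $\ell_j$ with $j\in J$ does not divide $\Lambda$.

In the independent model, condition on values $\ell_j\in[n]$, $j\in J'$. Then $\Lambda$ has at most $(\log n)^3$ prime factors. Let $\mathcal Q$ be the set of primes in $((\log n)^3,n^{1/16}]$ that do not divide $\Lambda$, and let $v=\sum_{q\in\mathcal Q}1/q$. The primes in this range that divide $\Lambda$ have reciprocal sum at most $1$. So $v\to\infty$ uniformly, by Mertens' theorem. For $j\in J$, let $\omega_j$ be the number of $q\in\mathcal Q$ dividing $\ell_j$. By \eqref{eq:div},
\[
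\E(\omega_j-v)^2\le v+O(|\mathcal Q|^2n^{-1/8})=v+O(1).
\]
Hence $\ell_j$ divides $\Lambda$ with probability at most $\Pb\{\omega_j=0\}=O(1/v)$. These events are independent, so all of them occur with probability at most $O(1/v)^{|J|}=O(n^{-2})$.
\end{proof}

\subsection{Transitive subgroups}

\begin{proof}[Proof of Theorem \ref{th:3}]
For large $n$, every non-identity element of a primitive group of degree $n$ not containing $\Alt n$ moves at least $(\sqrt n-1)/2$ points. This is due to Babai \cite{B81} for groups that are not doubly transitive, and to Bochert for those that are; see Sections 5.3 and 5.4 of \cite{DM96}. Thus (i) follows from Lemma \ref{lem:gcd}(ii).

To prove (iii), apply Theorem \ref{th:1}(i) to $A=q\N$. As $\theta\log q\le1$, all cycle lengths are divisible by $q$ infinitely often. At such a time, number the points along each cycle. Grouping all points by their number modulo $q$ gives an invariant partition into $q$ equal cells. Grouping the points within each cycle of length $\ell$ by their number modulo $\ell/q$ gives an invariant partition into cells of size $q$.

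We turn to (ii). Let $q_0$ be the least integer exceeding $e^{1/\theta}$. Choose $\delta\in(0,1)$ with $(1-\delta)\theta\log q_0>1$, put $\eta=\min(\delta/40,1/(4Q))$, and take $k$ as in Lemma \ref{lem:mod}. The quantity $\sum_{q\ge q_0}q^{-k}=O(q_0^{-k})$ is summable in $n$. By Lemma \ref{lem:mod}(i), for large $n$,
\begin{equation}\label{eq:nodiv}
\text{no integer in $[q_0,n^\eta]$ divides all of $\ell_1,\ldots,\ell_k$.}
\end{equation}

Suppose that $n$ is large and $\sigma_n$ preserves a partition into $m\ge2$ cells of size $s\ge2$. Consider a cycle of length $d$ of the induced permutation of the cells. The union of its cells is made up of cycles of $\sigma_n$, which we call a \emph{class}. The lengths in this class are all divisible by $d$, and their sum is $ds$. There are three cases.

\emph{Case 1: $m\le n^\eta$.} By \eqref{eq:Pj} and \eqref{eq:conc}, $\sum_j|\ell_j/n-P_j|\le n^{-1/3}$. A class with index set $J$ and $d<m$ would give $|\sum_{j\in J}P_j-d/m|\le n^{-1/3}$. This contradicts Lemma \ref{lem:dio}(ii), because $m^{-Q}\ge n^{-1/4}$. So there is a single class, and $m$ divides all cycle lengths. By \eqref{eq:nodiv}, $m<q_0$.

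\emph{Case 2: $s\le n^\eta$.} If cycles $i$ and $j$ lie in the same class, then $a\ell_j=b\ell_i$ with $a=\ell_i/d\le s$ and $b=\ell_j/d\le s$. By Lemma \ref{lem:mod}(ii), each cycle $j\le k$ is therefore alone in its class. So $s$ divides $\ell_1,\ldots,\ell_k$, and $s<q_0$ by \eqref{eq:nodiv}.

\emph{Case 3: $m,s>n^\eta$.} Take $r$ from Lemma \ref{lem:gcd}. For $j\le r$, the class of cycle $j$ has
\[
d\ge\ell_j/s=m\ell_j/n\ge n^{\eta/2},
\]
since $\ell_j/n\to P_j>0$. If this class contains another cycle $i$, then $\gcd(\ell_i,\ell_j)\ge n^{\eta/2}$. The two cycles given by Lemma \ref{lem:gcd}(i) must thus be alone in their classes. But then both lengths are divisible by $s>n^\eta$, contrary to the same lemma. So this case is impossible, and (ii) follows.
\end{proof}

\subsection{Roots and orders}\label{sec:roots}

The same tools settle the other examples from the introduction.

\begin{proposition}
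Let $\theta>0$, let $r\ge2$ be an integer, and let $\phi$ be Euler's function. Almost surely,
\begin{enumerate}[(i)]
\item $\sigma_n$ is an $r$th power in $\Sym n$ infinitely often if and only if $\theta\log(r/\phi(r))\le1$;
\item $\sigma_n$ has squarefree order infinitely often if and only if $\theta\log(\pi^2/6)\le1$.
\end{enumerate}
\end{proposition}

\begin{proof}
If the inequality in (i) holds, then by Theorem \ref{th:1}(i) all cycle lengths are coprime to $r$ infinitely often. At these times the order of $\sigma_n$ is coprime to $r$, so $\sigma_n$ is an $r$th power.

Suppose that the inequality fails, and choose $\delta$ with $(1-\delta)\theta\log(r/\phi(r))>1$. Raising to the $r$th power splits a cycle of length $L$ into $\gcd(L,r)$ cycles of equal length. So, in an $r$th power, every cycle length that is not coprime to $r$ is repeated. By Lemma \ref{lem:mod}(ii), none of $\ell_1,\ldots,\ell_k$ is repeated for large $n$. By Lemma \ref{lem:mod}(i), they are all coprime to $r$ with conditional probability at most $2(\phi(r)/r)^k$, which is summable in $n$. This proves (i).

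For (ii), it suffices to check that the set $A$ of squarefree numbers is evenly spread with density $\rho=6/\pi^2$. Write $\1_A(k)=\sum_{d^2\mid k}\mu(d)$, where $\mu$ is the M\"obius function. The terms with $d\le\sqrt h$ contribute $\rho+O(h^{-1/2})$ to each average $h^{-1}|A\cap(k,k+h]|$. The total contribution of the other terms to the sum in \eqref{eq:spread} is at most the number of pairs $(d,a)$ with $d>\sqrt h$ and $x<d^2a\le x+2\sqrt x$. The pairs with $d\le x^{1/3}$ number $O(\sqrt{x/h}+x^{1/3})$. If $d>x^{1/3}$, then $a\le3x^{1/3}$, and each $a$ admits at most two values of $d$. Since $x^{1/3}\le\sqrt x\,h^{-1/3}$, condition \eqref{eq:spread} holds with $\kappa_0=1/3$.
\end{proof}

For instance, in the uniform case $\sigma_n$ is a square infinitely often and a cube infinitely often, but a sixth power only finitely often.

\begin{thebibliography}{99}

\bibitem{P06}
J.~Pitman.
\newblock {\em Combinatorial stochastic processes}, volume 1875 of {\em Lect. Notes Math.}
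\newblock Springer, Berlin, 2006.

\bibitem{ABT03}
R.~Arratia, A.~D. Barbour, and S.~Tavar\'e.
\newblock {\em Logarithmic combinatorial structures: a probabilistic approach}.
\newblock European Mathematical Society, Z\"urich, 2003.

\bibitem{GS23}
A.~Gnedin and D.~Stark.
\newblock Random permutations and queues.
\newblock {\em Adv. in Appl. Math.}, 149:102549, 2023.

\bibitem{GI25}
O.~Galganov and A.~Ilienko.
\newblock Scaling limit for small blocks in the Chinese restaurant process.
\newblock arXiv preprint, 2025.

\bibitem{LP93}
T.~\L uczak and L.~Pyber.
\newblock On random generation of the symmetric group.
\newblock {\em Combin. Probab. Comput.}, 2:505--512, 1993.

\bibitem{DFG08}
P.~Diaconis, J.~Fulman, and R.~Guralnick.
\newblock On fixed points of permutations.
\newblock {\em J. Algebraic Combin.}, 28:189--218, 2008.

\bibitem{EFK16}
S.~Eberhard, K.~Ford, and D.~Koukoulopoulos.
\newblock Permutations contained in transitive subgroups.
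\newblock {\em Discrete Anal.}, 2016. arXiv:1605.01068.

\bibitem{B26}
C.~Burnette.
\newblock Invariant subsets and invariable generation of Ewens random permutations and cyclations.
\newblock Preprint, arXiv:2611.41875, 2026.

\bibitem{DE68}
D.~A. Darling and P.~Erd\H os.
\newblock On the recurrence of a certain chain.
\newblock {\em Proc. Amer. Math. Soc.}, 19:336--338, 1968.

\bibitem{FP74}
L.~Flatto and J.~Pitt.
\newblock Recurrence criteria for random walks on countable Abelian groups.
\newblock {\em Illinois J. Math.}, 18:1--19, 1974.

\bibitem{MZ16}
A.~Muratov and S.~Zuyev.
\newblock Bit flipping and time to recover.
\newblock {\em J. Appl. Probab.}, 53, 2016. arXiv:1310.1306.

\bibitem{BHPS03}
I.~Benjamini, O.~H\"aggstr\"om, Y.~Peres, and J.~E. Steif.
\newblock Which properties of a random sequence are dynamically sensitive?
\newblock {\em Ann. Probab.}, 31:1--34, 2003.

\bibitem{K87}
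J.-P. Kahane.
\newblock Positive martingales and random measures.
\newblock {\em Chinese Ann. Math. Ser. B}, 8:1--12, 1987.

\bibitem{MNR02}
P.~Mannersalo, I.~Norros, and R.~H. Riedi.
\newblock Multifractal products of stochastic processes: construction and some basic properties.
\newblock {\em Adv. in Appl. Probab.}, 34:888--903, 2002.

\bibitem{A98}
R.~Arratia.
\newblock On the central role of the scale invariant Poisson processes on $(0,\infty)$.
\newblock In {\em Microsurveys in discrete probability}, pages 21--41. Amer. Math. Soc., 1998. arXiv:1611.05572.

\bibitem{GIR08}
A.~Gnedin, A.~Iksanov, and U.~Roesler.
\newblock Small parts in the Bernoulli sieve.
\newblock In {\em Fifth Colloquium on Mathematics and Computer Science}, 2008. arXiv:0804.3052.

\bibitem{B81}
L.~Babai.
\newblock On the order of uniprimitive permutation groups.
\newblock {\em Ann. of Math. (2)}, 113:553--568, 1981.

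\bibitem{DM96}
J.~D. Dixon and B.~Mortimer.
\newblock {\em Permutation groups}, volume 163 of {\em Grad. Texts in Math.}
\newblock Springer, New York, 1996.

\end{thebibliography}
\end{document}
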